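\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\def\p#1{p_{\mathsf{#1}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}{Remark}

\title{Resynchronization and Smoothness of Finite-State Information Rates for Deletion-Duplication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyengar, Siegel and Wolf bounded the capacity of the binary deletion-duplication channel from below by revealing the channel state after $i$ outputs. We show that these bounds converge exponentially in $i$, for every deletion probability in $(0,1)$, every duplication probability in $[0,1)$, and every irreducible finite-state input that is not a periodic sequence. We deduce that the information rate of such an input on the deletion channel is real-analytic in the deletion probability on $(0,1)$. The proof also shows that, for every stationary ergodic input of positive information rate, the state can be tracked from the input and the past outputs with an error that is bounded in probability.
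\end{abstract}

\section{Introduction}

Information rates of channels with synchronization errors are hard to evaluate because an input and its output can be aligned in many ways. Iyengar, Siegel and Wolf \cite{isw11} described the alignment by a state process, the drift $Z_i$. By revealing $Z_i$, they obtained for each input a non-decreasing sequence of lower bounds $L_i$ on the capacity.

We ask how quickly this sequence converges. The gaps $L_\infty-L_i$ turn out to add up to a fixed multiple of the uncertainty about a distant state given the input and the output. The question is therefore whether an observer who sees both can stay synchronized. For deletion probability in $(0,1)$ and duplication probability in $[0,1)$, we prove the following.
\begin{itemize}
\item For every stationary ergodic input of positive information rate, the observer can track the state with an error that is bounded in probability.
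\item For an irreducible finite-state input, such as a Markov chain of any order, there are two cases. If the input is a periodic sequence, then $L_\infty-L_i=\Theta(1/i)$. Otherwise the gap is exponentially small.
\item In the second case the information rate is real-analytic along a family of curves that fill the parameter region, one of which is the deletion channel. It is infinitely differentiable in the interior of the region. For fixed rational parameters it can be computed to within $\epsilon$ in deterministic time polynomial in $1/\epsilon$.
\item For uniform inputs on the deletion channel, the expansion of the rate at small deletion probability converges.
\end{itemize}

Section \ref{sec_ddc} describes the channel and earlier work. Section \ref{sec_sum} relates the gaps to the entropy of the state. Section \ref{sec_sync} proves the results on tracking and convergence, and Section \ref{sec_rates} applies them to information rates. Section \ref{sec_conc} lists what remains open.

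\section{Deletion-Duplication Channels} \label{sec_ddc}

\begin{rem}[Notation]
As in \cite{isw11}, $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. A vector carries its indices as a subscript, a script letter is a whole process, and $\cH$ is entropy rate. Logarithms are binary, $h_2$ is the binary entropy function, and $\sigma$ is the left shift. The letter $c$ is a positive constant that may change from line to line. It and the constants implied by $O(\cdot)$ may depend on the channel and the input.
\end{rem}

The input $\cX=(X_a)_{a\in\mathbb Z}$ is a stationary binary process. Fix $0<\p d<1$ and $0\le \p i<1$, and put $\p t=(1-\p d)(1-\p i)$. The \emph{index process} $\Gamma$ is a random walk independent of $\cX$, with $\Gamma_0=0$ and step law
\[
\pi(0)=\p i,\qquad \pi(r)=\p t\,\p d^{\,r-1}\quad(r\ge1).
\]
The deletion-duplication channel (DDC) has output $Y_j=X_{\Gamma_j}$ and state $Z_j=j-\Gamma_j$. The binary deletion channel (BDC) is the case $\p i=0$. We leave out the sticky channel $\p d=0$, whose input and output runs correspond one to one.

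Write
\[
\rho=\frac1{\sE\Gamma_1}=\frac{1-\p d}{1-\p i},\qquad \theta=\frac{\p d\p i}{\p t}.
\]
A non-decreasing path $\gamma_{[n]}$ with $z(\gamma)$ steps of size zero has probability
\begin{equation}\label{eq_weight}
\pi(\gamma)=\theta^{z(\gamma)}(\p t/\p d)^n\,\p d^{\,\gamma_n}\qquad(0^0=1).
\end{equation}
Two properties will be used repeatedly.
\begin{itemize}
\item[(R)] The \emph{system shifted to time $k$}, with input $\sigma^{\Gamma_k}\cX$ and index process $(\Gamma_{k+j}-\Gamma_k)_{j\ge0}$, has the law of the original system and is independent of $\Gamma_{[k]}$.
\item[(M)] Given $(\cX,Y_{[n]})$, the path $\Gamma_{[n]}$ is a Markov chain with law $\pi(\gamma)\one\{X_\gamma=Y_{[n]}\}/W_n$. Here $W_n$ is the conditional probability, given $\cX$, of the observed word $Y_{[n]}$.
\end{itemize}

An input is \emph{finite-state} if $X_a=\phi(V_a)$ for a stationary irreducible Markov chain $\cV$ on a finite set $\mathbb V$. It is \emph{degenerate} if it is almost surely a periodic sequence. If $\cV$ has transition matrix $P$, then $(V_{\Gamma_j})_j$ is a stationary Markov chain with the strictly positive matrix $T=\sum_r\pi(r)P^r$.

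Let $\lambda_i=H(Z_1|Z_i,\cX,\cY)$ and $\lambda_\infty=H(Z_1|\cX,\cY)$. The bounds of \cite{isw11} are
\[
L_i=(1-\p d)\cH(\cX)-\rho H(Z_1)+\rho\lambda_i,\qquad 1\le i\le\infty,
\]
and they are non-decreasing in $i$ \cite[Lemma 4]{isw11}. The information rate is $\cI=\lim\frac1nI(X_{[n]};Y_{[N_n]})$, where $N_n=\max\{j:\Gamma_j\le n\}$. Since $\sE|N_n-\rho n|=o(n)$ and $H(N_n)=O(\log n)$, we have
\[
\cI=\rho\,\iota,\qquad \iota=\lim_{m\to\infty}\tfrac1mI(\cX;Y_{[m]}).
\]
The last limit exists by Proposition \ref{prop_sum} below.

Dobrushin \cite{dob} showed that the capacity is the supremum of $\cI$ over Markov inputs. Revealing block boundaries approximates these rates to within $O(\log n/n)$, at a cost exponential in the block length $n$ \cite{fd}. Kanoria and Montanari \cite{km} gave the first terms of an asymptotic expansion of the BDC capacity at small $\p d$. The bounds $L_i$ were developed further in \cite{isw16}, and refinements of this kind enter the recent numerical bounds of Papailiopoulos \cite{pap}. For independent and uniformly distributed (i.u.d.) inputs on the BDC, bounds on $\cI$ appear in \cite{dg,hos,piw}. Jeong and Pernice \cite{jp} proved that this rate is positive for every $\p d<1$, and Sun \cite{sun} showed that it has order $(1-\p d)^3$.

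Alignment has also been studied for its own sake. Holden, Pemantle, Peres and Zhai \cite{hppz} designed tests that align an i.u.d.\ string with its trace to within a power of the logarithm of the length. Localization of alignments, and of planted paths in general, has been examined by physical and numerical methods \cite{hl,kl}. The argument given here does not need independent input symbols. We know of no earlier proof that the $L_i$ converge exponentially, or that the rate of the BDC is analytic in $\p d$, even for i.u.d.\ inputs.

\section{The Gaps and the Entropy of the State} \label{sec_sum}

Put $\delta_i=\lambda_\infty-\lambda_i=I(\Gamma_1;\Gamma_i|\cX,\cY)$, so that $L_\infty-L_i=\rho\delta_i$. The first identity below is a sum rule for the gaps. The third is a form of a standard decomposition; see, e.g., \cite{hos,pap}.

\begin{prop}\label{prop_sum}
For every stationary input,
\begin{align}
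\delta_1+\dots+\delta_n&=H(Z_n|\cX,\cY),\label{eq_sum}\\
\delta_n&\le I(\Gamma_1;\Gamma_n|\cX,Y_{[n]}),\label{eq_gap}\\
\iota&=\cH(\cY)-H(Z_1)+\lambda_\infty.\label{eq_rate}
\end{align}
\end{prop}
\begin{IEEEproof}
The chain rule gives
\[
H(\Gamma_n|\cX,\cY)=\sum_{k=1}^nI(\Gamma_k;\Gamma_n|\Gamma_{[k-1]},\cX,\cY),
\]
and by (R) the $k$th term is $\delta_{n-k+1}$.

The numbers $u_n=H(\Gamma_1|\cX,Y_{[n]})$ decrease to $\lambda_\infty$. Given $(\cX,\Gamma_n)$, later outputs are independent of $\Gamma_{[n]}$, so $\lambda_n=H(\Gamma_1|\Gamma_n,\cX,Y_{[n]})$. Thus $\delta_n\le u_n-\lambda_n$, which is \eqref{eq_gap}.

Finally, the chain rule and (R) give
\[
H(Y_{[n]}|\cX)=H(\Gamma_{[n]})-H(\Gamma_{[n]}|\cX,Y_{[n]})=nH(Z_1)-\sum_{k=1}^nu_k,
\]
and \eqref{eq_rate} follows.
\end{IEEEproof}

The variance of $Z_n$ is $O(n)$, so $H(Z_n)\le\frac12\log n+O(1)$. As $\delta_i$ is non-increasing, \eqref{eq_sum} gives $\delta_n=O(\log n/n)$ for every stationary input. Some inputs do little better.

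\begin{eg}[Periodic Inputs]\label{eg_per}
Let $\cX$ have period $\ell$. Write each positive step as $1+R+\ell G$ with $0\le R<\ell$. Then $G$ is geometric, independent of $R$, and has no effect on $\cY$. A sum of $k$ such variables has largest atom $O(k^{-1/2})$. Conditioning on everything but the $G$'s shows that $H(Z_n|\cX,\cY)=\frac12\log n+O(1)$. By \eqref{eq_sum} and monotonicity, $n\delta_{2n}=O(1)$ and $Kn\delta_n\ge\frac12\log K-O(1)$ for all integers $K\ge1$. Taking $K$ large gives $\delta_n=\Theta(1/n)$.
\end{eg}

\section{Resynchronization} \label{sec_sync}

Given $(\cX,Y_{[n]})$, draw a second path $\Gamma'_{[n]}$ from the law in (M), independently of $\Gamma$. The pair $(\Gamma,\Gamma')$ is exchangeable given $\cX$. The paths \emph{meet} at time $j$ if $\Gamma_j=\Gamma'_j$. Let $E_n$ be the event that they meet at no $j\in[n]$.

We will show that $E_n$ is unlikely whenever $\iota>0$. Positive rate forces the two paths to be close to each other often, and paths that are often close will meet. We first check that the hypothesis holds for finite-state inputs.

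\subsection{Positivity of the Rate}

For independent inputs on the BDC, the next lemma is due to \cite{jp,sun}. We share with those papers the use of sums over windows wider than the drift. The change of variable $\psi$ below is familiar from mean-based trace reconstruction \cite{np,dos}.

\begin{lem}\label{lem_pos}
Every non-degenerate finite-state input has $\iota>0$.
\end{lem}
\begin{IEEEproof}
Splitting the output into $B$ blocks of length $m$ gives $H(Y_{[Bm]})\ge BH(Y_{[m]}|V_0)$ and $H(Y_{[Bm]}|\cX)\le BH(Y_{[m]},\Gamma_m|\cX)$. Hence
\[
m\iota\ge I(\cX;Y_{[m]})-\log|\mathbb V|-H(\Gamma_m).
\]
As $H(\Gamma_m)=O(\log m)$, it suffices to prove $I(\cX;Y_{[m]})\ge cm^{1/3}$ for large $m$.

\emph{Two words.} Fix a state $v$. Suppose that closed walks at $v$ of equal length always spell the same word. Comparing powers of closed walks shows that every walk from $v$ then spells a prefix of one periodic sequence, so the input is degenerate. Thus two closed walks of equal length spell different words. Their concatenations spell exponentially many words. So there are two closed walks at $v$, of a common length $\ell$, whose words $\alpha$ and $\beta$ are not cyclic shifts of each other.

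We claim that the periodic inputs $\alpha^\infty$ and $\beta^\infty$, with uniform phase, have different output laws. Let $\Pi$ be the cyclic shift matrix of order $\ell$. Then $\sum_r\pi(r)\Pi^r=\psi(\Pi)$, where $\psi(z)=\p i+\p tz/(1-\p dz)$ is injective. By Lagrange interpolation, $\Pi$ is a polynomial in $\psi(\Pi)$. Let $\Delta_x$ be the diagonal matrix that marks the positions of the symbol $x$ in the period. An input word has probability $\ell^{-1}\one^{\top}\Delta_{x_0}\Pi\Delta_{x_1}\cdots\Pi\Delta_{x_r}\one$. Substituting the polynomial expresses this as a linear combination of output probabilities, with coefficients that are the same for $\alpha$ and $\beta$. The input laws differ, so the claim follows.

Choose the indicator $f$ of a word, of length $k+1$ say, that has larger output probability under $\alpha^\infty$ than under $\beta^\infty$. Let $\eta>0$ be the difference, and put $g(x)=\sE[f(Y_{[0:k]})|\cX=x]$. The function $g$ ignores negative positions. It changes by at most $\sP(\Gamma_k\ge r)$ when only positions $\ge r$ are altered. Consequently, replacing $\beta^K$ by $\alpha^K$ in any sequence $x$ changes the terms $g(\sigma^ax)$, $a\in\mathbb Z$, by a total of $K\ell\eta+O(1)$, uniformly in $x$. Fix $K$ so that this total is always at least $1$.

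\emph{Independent switches.} Call the segment $[tK\ell+1:(t+1)K\ell]$ \emph{free} if $V_{tK\ell}=v$ and $\cV$ then goes $K$ times around one of the two walks. Let $U$ record which segments are free, and the values of $\cV$ outside them. Let $S_t=1$ if segment $t$ is free and spells $\alpha^K$, and $S_t=0$ otherwise. Given $U$, the $S_t$ are independent, with a fixed mean in $(0,1)$ on free segments. Therefore
\begin{equation}\label{eq_switch}
I(\cX;Y_{[m]})=I(\cV;Y_{[m]})\ge\sum_tI(S_t;Y_{[m]}|U).
\end{equation}

Take $t$ with $\rho tK\ell\in[m/3,2m/3]$. Let $F_t$ be the sum of $f(Y_{[j:j+k]})$ over the window $|j-\rho tK\ell|\le m^{2/3}$. Since $T$ is positive, $\mathrm{Var}\,F_t=O(m^{2/3})$. Moreover
\[
\sE[F_t|\cV]=\sum_a\omega_t(a)\,g(\sigma^a\cX),
\]
where $\omega_t(a)\le1/(1-\p i)$ is the expected number of visits of $\Gamma$ to $a$ during the window. The expected total number of visits to any $a\ge1$ is $\rho$. By Chebyshev's inequality, $\omega_t(a)\to\rho$ as $m\to\infty$, uniformly in $t$, when $a-tK\ell$ stays bounded. So for large $m$, switching a free segment from $S_t=0$ to $S_t=1$ raises $\sE[F_t|\cV]$ by at least $\rho/2$, whatever the rest of $\cV$ is.

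With $\xi_t=S_t-\sE[S_t|U]$, this gives $\sE[\xi_tF_t]\ge c$. By the inequalities of Cauchy--Schwarz and Pinsker,
\begin{align*}
c^2&\le\mathrm{Var}(F_t)\,\sE\big[\sE[\xi_t|U,Y_{[m]}]^2\big]\\
&\le\mathrm{Var}(F_t)\,I(S_t;Y_{[m]}|U).
\end{align*}
Thus $\Theta(m)$ terms in \eqref{eq_switch} are each at least $cm^{-2/3}$.
\end{IEEEproof}

\subsection{The Two Paths Are Often Close}

In this subsection and the next, $\cX$ is any stationary ergodic input with $\iota>0$. For a block length $m$, let
\begin{gather*}
\nu(y)=\sP(Y_{[m]}=y),\qquad \nu^-(y)=\sP(Y_{[m]}=y|X_{\le0}),\\
w(y,a)=\sP(Y_{[m]}=y,\Gamma_m=a|\cX),
\end{gather*}
and define the \emph{score}
\[
\zeta=\log\frac{w(Y_{[m]},\Gamma_m)}{\nu(Y_{[m]})}-2\log^+\frac{\nu^-(Y_{[m]})}{\nu(Y_{[m]})}.
\]
It is integrable because $\pi(\Gamma_{[m]})\le w(Y_{[m]},\Gamma_m)\le1$. The negative part of a log-likelihood ratio has mean at most $1$, so
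\[
\sE\zeta\ge I(\cX;Y_{[m]})-H(\Gamma_m)-2I(X_{\le0};Y_{[m]})-2.
\]
Now $e(a)=I(X_{\le0};X_{[a]})=H(X_{[a]})-a\cH(\cX)$ is $o(a)$, and $I(X_{\le0};Y_{[m]})\le1+\sE\, e(\Gamma_m)=o(m)$. Hence $\sE\zeta\ge m\iota-o(m)$. Fix $m$ and $\mu>0$ with $\sE\zeta>\mu$.

For a finite-state input we have $\nu^-\le\kappa\nu$, where $1/\kappa=\min_v\sP(V_0=v)$. Thus $\zeta\ge\tilde\zeta:=\log(w/\nu)-2\log\kappa$. In that case we choose $m$ and $\mu$ so that also $\sE\tilde\zeta>\mu$.

Let $\zeta_j$ be the score of the system shifted to time $j$. Call the path \emph{typical on $[s:n]$} if
\[
\sum_{b=0}^{B-1}\zeta_{s+bm}\ge\mu B,\qquad B=\lfloor(n-s)/m\rfloor.
\]
Let $\chi(k)$ be the supremum over $n$ of the probability that $\Gamma$ fails to be typical on $[s:n]$ for some $0\le s\le n-k$.

\begin{lem}\label{lem_typ}
We have $\chi(k)\to0$. For a finite-state input, $\chi(k)=O(e^{-ck})$.
\end{lem}
\begin{IEEEproof}
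Kakutani's theorem \cite{kak} says that the skew product of i.i.d.\ measure-preserving maps is ergodic if the maps have no common non-trivial invariant set. The maps $\sigma^{\Gamma_m}$ include $\sigma^m$ and $\sigma^{m+1}$, so the stationary sequence $(\zeta_{bm})_b$ is ergodic. For fixed $n$ and a fixed residue of $s$ modulo $m$, the sums in question are backward partial sums of such a sequence from a fixed last term. The first claim follows from the pointwise ergodic theorem for the time reversal of its two-sided extension.

For a finite-state input, $\tilde\zeta$ is a function of $\Gamma_{[m]}$ and $V_{[0:\Gamma_m]}$. The positive matrix
\[
A_t(v,v')=\sE\big[2^{-t(\tilde\zeta-\mu)}\one\{V_{\Gamma_m}=v'\}\,\big|\,V_0=v\big]
\]
is finite for $|t|\le\frac12$. Its Perron root equals $1$ at $t=0$ and has derivative $-(\sE\tilde\zeta-\mu)\ln2<0$ there. So the root is less than $1$ for some $t>0$. Chernoff's bound and a union bound over $s$ give the second claim.
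\end{IEEEproof}

Put $B=\lfloor n/m\rfloor$. For $0\le b<B$, block $b$ consists of the times $[bm+1:(b+1)m]$. Let $M_b=\max(\Gamma_{bm},\Gamma'_{bm})$. The \emph{leader} in block $b$ is the path that attains this maximum ($\Gamma'$ in a tie), and the other path is the \emph{follower}. The block is \emph{near} if the follower ends it at a position greater than $M_b$. Let $N$ be the number of near blocks.

\begin{lem}\label{lem_far}
The probability that both paths are typical on $[0:n]$ and $N\le\mu B/(4m)$ is $O(e^{-cn})$.
\end{lem}
\begin{IEEEproof}
Let $\sQ$ be the law under which $\cX$, $\Gamma$ and $\Gamma'$ are independent, with their usual marginals. By (M), $\sP$ has density $\one\{X_{\Gamma_{[n]}}=X_{\Gamma'_{[n]}}\}/W_n$ with respect to $\sQ$.

Let $O_b$ and $O_b^*$ be the words read in block $b$ by the leader and the follower. Let $\nu_b$ be $\nu^-$ evaluated at $\sigma^{M_b}\cX$, and set
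\[
R_b=\frac{\one\{O_b=O_b^*\}}{\nu_b(O_b)}\;2^{-m\one\{b\text{ is near}\}}.
\]
Let $\mathcal F_b$ be generated by the two paths up to time $bm$ and by $(X_a)_{a\le M_b}$. Then $R_b$ is $\mathcal F_{b+1}$-measurable.

Under $\sQ$, condition on $\mathcal F_b$ and on the follower's steps in block $b$. The word $O_b$ then has law $\nu_b$. If the block is not near, $O_b^*$ is determined, so $R_b$ has conditional mean at most $1$. The same holds if the block is near, because $1/\nu_b(O_b)$ has conditional mean at most $2^m$. Therefore
\begin{equation}\label{eq_mart}
\sE_{\sP}\Big[W_n\prod_bR_b\Big]\le\sE_{\sQ}\Big[\prod_bR_b\Big]\le1.
\end{equation}

We now work under $\sP$, where both paths read the same words. Let $\pi_*$ be the product of the probabilities of the last $n-Bm$ steps of $\Gamma$, and let $w_b$ be the value of $w$ for $\Gamma$ in block $b$. Primes denote the same quantities for $\Gamma'$. Summing only over paths that agree with $\Gamma$ at the block ends and after time $Bm$ gives $W_n\ge\pi_*\prod_bw_b$. Likewise $W_n\ge\pi'_*\prod_bw'_b$. Take the geometric mean of these bounds. Whichever path leads, $\log(\nu_b(O_b)/\nu(O_b))$ is at most the sum of the $\log^+$ terms of the two paths. Hence
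\[
\log\Big(W_n\prod_bR_b\Big)\ge\sum_b\frac{\zeta_{bm}+\zeta'_{bm}}2-mN+\frac{\log(\pi_*\pi'_*)}2.
\]
Since $\sE\pi_*^{-1/2}\le(\sum_r\sqrt{\pi(r)})^m$, both $\pi_*$ and $\pi_*'$ are at least $2^{-\mu B/4}$ outside an event of probability $O(e^{-cn})$. On the rest of the event in the lemma, the right side is at least $\mu B/2$. By \eqref{eq_mart}, this has probability at most $2^{-\mu B/2}$.
\end{IEEEproof}

\subsection{Paths That Are Often Close Meet}

The input may have forbidden words, so we will modify a path and leave $\cX$ and $\cY$ as they are. The tool is the greedy embedding of a word as a subsequence, used for the BDC in \cite{dg}.

\begin{lem}\label{lem_near}
Fix $D\in\mathbb N$ and $\epsilon\in(0,1)$. Call a time $j\in[n]$ \emph{close} if $0<\Gamma'_j-\Gamma_j\le D$. The probability that $E_n$ occurs and at least $\epsilon n$ times are close is $O(e^{-cn})$.
\end{lem}
\begin{IEEEproof}
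Let $K$ be large and $k=\lfloor\epsilon K/4\rfloor$. Consider the $n'=\lfloor n/K\rfloor$ windows $\mathbb J_t=[tK+1:(t+1)K]$. A window is \emph{rich} if it contains more than $k$ close times. If $n\ge4K/\epsilon$ and at least $\epsilon n$ times are close, then at least $\epsilon n'/2$ windows are rich.

\emph{Good windows.} For $s\in\mathbb J_t$ and $d\in[D]$, define a greedy path by $G_s=\Gamma_s+d$ and
\[
G_j=\min\{a:\pi(a-G_{j-1})>0,\ X_a=Y_j\},\qquad j>s,
\]
with $\min\emptyset=\infty$. Let $\tau$ be the first $j>s$ with $\Gamma_j>G_{j-1}$. A \emph{trial} is a time $j\in\mathbb J_t$ with $s\le j<\tau$ and $G_j\le\Gamma_j+D$. The window is \emph{good} if $\Gamma_{(t+1)K}-\Gamma_{tK}\le2K/\rho$ and every pair $(s,d)$ has fewer than $k$ trials. Goodness depends only on $\cX$ and $\Gamma_{[(t+1)K]}$.

Whether $j$ is a trial is determined by $(\cX,\Gamma_{[j]})$. If it is, a next step larger than $D$ makes $\tau=j+1$. So, given $(\cX,\Gamma_{[tK]})$, the window fails to be good with probability at most
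\[
\eta_K=KD\,\sP(\Gamma_1\le D)^{k-1}+\sP(\Gamma_K>2K/\rho).
\]
Since $\eta_K\to0$, we can fix $K$ with $\eta_K^{\epsilon/4}<\frac14$. Then at least $\epsilon n'/4$ windows fail with probability at most $2^{n'}\eta_K^{\epsilon n'/4}\le2^{-n'}$. Let $N^*$ count the windows that are both good and rich. It remains to bound $\sP(E_n,\,N^*\ge\epsilon n'/4)$.

\emph{Rerouting.} In a good rich window, let $s$ and $s'$ be the first and last close times, and take $d=\Gamma'_s-\Gamma_s$. By induction, $G_j\le\Gamma'_j$ for $j\ge s$. Every close time of the window before $\tau$ is therefore a trial. There are at least $k+1$ close times and at most $k-1$ trials, so $\tau<s'$.

Replace $\Gamma'_j$ by $G_j$ for $s<j<\tau$, and by $\Gamma_j$ for $\tau\le j<s'$. The two junctions are steps of positive size, because $\Gamma_\tau>G_{\tau-1}$ and $\Gamma'_{s'}>\Gamma_{s'}\ge\Gamma_{s'-1}$. The new path thus has positive probability, reads the same output, and meets $\Gamma$ at time $\tau$. Its values at times $tK$ and $(t+1)K$ are unchanged.

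By \eqref{eq_weight}, the probability of the path changes by a factor of at most $\max(\theta,1/\theta)^K$ if $\theta>0$, and does not change if $\theta=0$. The overwritten values lie in $[\Gamma_{tK}:\Gamma_{(t+1)K}+D]$, so each new path arises from at most $K^2(2K/\rho+D+1)^K$ old ones.

Now condition on $\cX$, on $\Gamma$, and on the values of $\Gamma'$ at multiples of $K$. By (M), the pieces of $\Gamma'$ in different windows are independent. We have just shown that there is a constant $M$ such that, in each good window,
\[
\sP(\text{rich, no meeting}\mid\cdot)\le M\,\sP(\text{meeting}\mid\cdot).
\]
So in every window the variable $\one\{\text{no meeting}\}(1+1/M)^{\one\{\text{good and rich}\}}$ has conditional mean at most $1$. Multiplying over windows gives $\sE[\one_{E_n}(1+1/M)^{N^*}]\le1$. Markov's inequality finishes the proof.
\end{IEEEproof}

\begin{prop}\label{prop_meet}
The probability that $E_n$ occurs and both paths are typical on $[0:n]$ is $O(e^{-cn})$.
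\end{prop}
\begin{IEEEproof}
Put $\epsilon_0=\mu/(4m)$. By Lemma \ref{lem_far} we may assume that more than $\epsilon_0B$ blocks are near. Choose $D$ with $\sP(\Gamma_m>D)<\epsilon_0/10$. Outside an event of exponentially small probability, each path advances by more than $D$ in at most $\epsilon_0B/5$ blocks. On $E_n$, every other near block $b\ge1$ has $0<|\Gamma_{bm}-\Gamma'_{bm}|\le D$. So for large $n$, one of the paths is ahead by at most $D$ at $\epsilon_0B/5$ or more times. Apply Lemma \ref{lem_near} with $\epsilon=\epsilon_0/(10m)$, and use exchangeability.
\end{IEEEproof}

\subsection{Tracking the State and Convergence of the Bounds}

Let $\hat Z_n$ be a conditional median of $Z_n$ given $(\cX,Y_{[n]})$.

\begin{thm}[Resynchronization]\label{thm_main}
Let $0<\p d<1$ and $0\le\p i<1$.
\begin{enumerate}
\item[(a)] For every stationary ergodic input with $\cI>0$,
\[
\lim_{r\to\infty}\ \sup_n\ \sP(|Z_n-\hat Z_n|>r)=0.
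\]
\item[(b)] For every non-degenerate finite-state input, this supremum is $O(e^{-cr})$, the entropy $H(Z_n|\cX,\cY)$ is bounded in $n$, and
\[
0\le L_\infty-L_i=O(e^{-ci}).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
In both cases $\iota>0$, by hypothesis or by Lemma \ref{lem_pos}. Let $S\in[0:n]$ be the last time at which the paths meet. Let $\varphi_k(\cX,Y_{[k]})$ be the conditional probability of the event in Proposition \ref{prop_meet} for horizon $k$. By (M), the probability that $S=s$ and both paths are typical on $[s:n]$ equals
\[
\sE\sum_a\sP(\Gamma_s=a|\cX,Y_{[n]})^2\,\varphi_{n-s}(\sigma^a\cX,Y_{[s+1:n]}).
\]
Dropping the square bounds this by $\sE\varphi_{n-s}(\sigma^{\Gamma_s}\cX,Y_{[s+1:n]})$, which is $O(e^{-c(n-s)})$ by (R) and Proposition \ref{prop_meet}. Summing over $s$ gives
\begin{equation}\label{eq_last}
\sP(n-S\ge k)\le2\chi(k)+O(e^{-ck}).
\end{equation}
If $n-S<k$ and $|\Gamma_n-\Gamma'_n|>r$, then one path advanced by more than $r$ in its last $k$ steps. Hence
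\[
\sP(|\Gamma_n-\Gamma'_n|>r)\le2\chi(k)+O(e^{-ck})+2\sP(\Gamma_k>r).
\]
By the symmetrization inequality for medians, $\sP(|Z_n-\hat Z_n|>r)$ is at most twice the left side. Taking $k=\lceil\rho r/2\rceil$ and using Lemma \ref{lem_typ} proves both statements about $\hat Z_n$.

In case (b), \eqref{eq_last} with $k=n$ gives $\varepsilon_n:=\sP(E_n)=O(e^{-cn})$. Let $\tilde\Gamma$ follow $\Gamma'$ up to the first meeting time in $[n]$, and $\Gamma$ afterwards. On $E_n$, let $\tilde\Gamma=\Gamma$. Exchanging the two initial pieces is an involution that preserves probability, so $(\cX,\tilde\Gamma)$ has the law of $(\cX,\Gamma)$. Also $\tilde\Gamma_n=\Gamma_n$, and $\tilde\Gamma_1=\Gamma'_1$ outside $E_n$. Since $\Gamma'_1$ and $\Gamma_n$ are independent given $(\cX,Y_{[n]})$, \eqref{eq_gap} yields
\begin{align}
\delta_n&\le I(\tilde\Gamma_1;\Gamma_n|\cX,Y_{[n]})\le H(\tilde\Gamma_1|\Gamma'_1)\notag\\
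&\le h_2(\varepsilon_n)+\varepsilon_n\log\Big(e+\frac e{\rho\varepsilon_n}\Big).\label{eq_fano}
\end{align}
The last step uses $\sE[\Gamma_1|E_n]\le1/(\rho\varepsilon_n)$ and the fact that a non-negative integer variable of mean $u$ has entropy at most $\log(e+eu)$. So $\delta_n=O(e^{-cn})$, and \eqref{eq_sum} bounds $H(Z_n|\cX,\cY)$.
\end{IEEEproof}

\begin{rem}[Uniformity]\label{rem_unif}
The constants in (b) are locally uniform in $\p d$, in the non-zero entries of $P$, and in $\p i$ when $\p i>0$. Indeed, fix $m$ and $\mu$, the $t$ of Lemma \ref{lem_typ}, the $D$ of Proposition \ref{prop_meet} and the $K$ of Lemma \ref{lem_near} at one parameter point. The entries of $A_t$ are continuous by dominated convergence, since $2^{-\tilde\zeta}\le\kappa^2/\pi(\Gamma_{[m]})$. So a fixed power of $A_t$ has norm uniformly below $1$ nearby. The strict inequalities defining $D$ and $K$ persist, and $M$ stays bounded.
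\end{rem}

\section{Smoothness of Information Rates} \label{sec_rates}

By \eqref{eq_weight}, the law of a path with known endpoints depends on the channel only through $\theta$. Therefore
\begin{equation}\label{eq_lambda}
\lambda_n=\sum_{\gamma:\pi(\gamma)>0}\ \sum_x\pi(\gamma)\,\sP(X_{[0:\gamma_n]}=x)\,\mathfrak h_\theta(x,\gamma),
\end{equation}
where
\[
\mathfrak h_\theta(x,\gamma)=\log\frac{\sum_{\gamma'}\theta^{z(\gamma')}}{\sum_{\gamma':\gamma'_1=\gamma_1}\theta^{z(\gamma')}}.
\]
Here $\gamma'$ runs over the non-decreasing paths with $\gamma'_n=\gamma_n$ and $x_{\gamma'}=x_\gamma$. There are at most $2^{n+\gamma_n}$ of them, so $0\le\mathfrak h_\theta=O(n+\gamma_n)$. For $\theta=0$ the two sums are the subsequence weights of \cite{isw11}.

\subsection{Finite-State Inputs on the DDC}

The level curves of $\theta$ are
\begin{equation}\label{eq_curve}
\p i=\frac{\theta(1-\p d)}{\p d+\theta(1-\p d)},\qquad0<\p d<1.
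\end{equation}
The curve $\theta=0$ is the BDC, and $\theta=1$ is the geometric deletion channel studied in \cite{cr}.

We use two facts about a function $\cY$ of a finite Markov chain with a strictly positive transition matrix. Its entropy rate is real-analytic in the entries of that matrix (Han and Marcus \cite[Theorem 1.1]{hm}). Also, $H(Y_n|Y_{[n-1]})$ converges to $\cH(\cY)$ exponentially fast (Birch \cite{birch}).

\begin{thm}\label{thm_an}
Let the input be finite-state and non-degenerate.
\begin{enumerate}
\item[(a)] For each $\theta\ge0$, the rate $\cI$ on the curve \eqref{eq_curve} is jointly real-analytic in $\p d\in(0,1)$ and the non-zero entries of $P$.
\item[(b)] $\cI$ is infinitely differentiable in $(\p d,\p i)\in(0,1)^2$.
\item[(c)] For fixed rational $\p d\in(0,1)$, $\p i\in[0,1)$ and $P$, a deterministic algorithm computes $\cI$ to within $\epsilon$ in time polynomial in $1/\epsilon$. The polynomial depends on these parameters.
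\end{enumerate}
\end{thm}
\begin{IEEEproof}
The matrix $T=\p iI+\p tP(I-\p dP)^{-1}$ is positive and is a rational function of the parameters. By \eqref{eq_rate} and the two facts above, it suffices to prove each statement for
\[
\lambda_\infty=\sum_{n\ge1}g_n,\qquad g_n=\lambda_{n+1}-\lambda_n.
\]
By Theorem \ref{thm_main} and Remark \ref{rem_unif}, $|g_n|=O(e^{-cn})$ locally uniformly at real parameters.

(a) Fix $\theta$ and a real parameter point, with deletion probability $p$. Choose $\eta>0$ with $(1+\eta)(p+\eta)<1$. On a small complex polydisc about this point, in free coordinates for the parameters,
\[
|\pi(r)|=O((p+\eta)^r),\quad\sum_x|\sP(X_{[0:a]}=x)|=O((1+\eta)^a).
\]
The factor $\mathfrak h_\theta$ does not depend on these coordinates. So \eqref{eq_lambda} extends $g_n$ to a holomorphic function on the polydisc, with $|g_n|\le A^n$ for some $A>1$.

Let one coordinate $z$ be complex and keep the others real. The two-constants theorem \cite[Section 4.3]{ran}, applied in each half-disc, gives
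\begin{equation}\label{eq_two}
|g_n(z)|=O\big(e^{-cn\omega(z)}A^{n(1-\omega(z))}\big),
\end{equation}
where $\omega(z)$ is the harmonic measure of the real diameter. Since $\omega(z)\to1$ as $z$ tends to the center, $|g_n|=O(e^{-cn/2})$ on a smaller disc that does not depend on $n$. Repeating this for each coordinate in turn gives exponential decay on a smaller polydisc. There $\sum g_n$ converges uniformly, so its sum is holomorphic.

(b) Work on a closed square inside $(0,1)^2$, and let $\|\cdot\|_k$ be the supremum of all derivatives of order at most $k$. The derivatives of $\pi(\gamma)$ of order $k$ are $\pi(\gamma)\,O((n+\gamma_n)^k)$. For $k\ge1$, the $k$th derivative of $\mathfrak h_\theta$ in $\ln\theta$ is a constant times a difference of $k$th cumulants of variables in $[0,n]$, so it is $O(n^k)$. Hence $\|g_n\|_k=O(n^{k+1})$. The Landau--Kolmogorov inequality $\|g\|_k^2=O(\|g\|_0\|g\|_{2k})$ now shows that $\|g_n\|_k$ is exponentially small for every $k$.

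(c) Some $n=O(\log(1/\epsilon))$ has $\delta_n\le\epsilon/2$. The terms of \eqref{eq_lambda} with $\gamma_n>2n/\rho$ contribute $O(e^{-cn})$. The other $2^{O(n)}$ terms can be listed and evaluated to accuracy $2^{-O(n)}$ in time $2^{O(n)}$. The same time suffices for $H(Y_n|Y_{[n-1]})$.
\end{IEEEproof}

\subsection{Uniform Inputs on the BDC}

Let $C^{\mathrm{iud}}(p)$ be the rate of i.u.d.\ inputs on the BDC with $\p d=p$. The output is also i.u.d., so
\[
C^{\mathrm{iud}}(p)=L_\infty=1-p-h_2(p)+(1-p)\lambda_\infty.
\]
Here the analysis extends to the endpoint $p=0$.

\begin{thm}\label{thm_sir}
The function $C^{\mathrm{iud}}(p)-p\log p$ extends holomorphically to a complex neighborhood of $[0,1)$. In particular,
\[
C^{\mathrm{iud}}(p)=1+p\log p+\sum_{k\ge1}a_kp^k
\]
for small $p>0$, and the series has a positive radius of convergence.
\end{thm}
\begin{IEEEproof}
By Theorem \ref{thm_an}, only $p=0$ remains. We need a bound on $\varepsilon_n$ that is uniform for $0<p\le0.01$.

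Two fixed increasing paths that do not meet in $[n]$ read the same word with probability $2^{-n}$. This is because at each time the larger of their two positions has not been read before. (The same observation underlies the second-moment calculations in \cite{piw,jp,sun}.) Using the density in the proof of Lemma \ref{lem_far}, we get
\[
\sP(E_n,\,W_n\ge2^{-n/2})\le2^{-n/2}.
\]
Also $W_n\ge\pi(\Gamma_{[n]})$, so Markov's inequality for $\pi(\Gamma_{[n]})^{-1/2}$ gives
\[
\sP(W_n<2^{-n/2})\le\Big(2^{-1/4}\frac{\sqrt{1-p}}{1-\sqrt p}\Big)^n\le0.93^n.
\]
By \eqref{eq_fano}, $|g_n|=O(e^{-cn})$ uniformly on $(0,0.01]$.

Since $\pi(r)=(1-p)p^{r-1}$, formula \eqref{eq_lambda} makes $g_n$ holomorphic and bounded by $A^n$ on the disc $|p|<0.01$. Apply \eqref{eq_two} to this disc slit along $[0,0.01)$, with $\omega$ the harmonic measure of the slit. The tip of a slit is a regular boundary point, so $\omega\to1$ at $0$. Hence $\sum g_n$ converges uniformly near $0$.
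\end{IEEEproof}

In particular, $C^{\mathrm{iud}}$ has no singularity at $p=\frac12$. This is the point where the bound $1-h_2(p)$ of \cite{dg} vanishes, and beyond which an unrelated codeword typically contains the output as a subsequence.

\section{Conclusions} \label{sec_conc}

On a DDC with $0<\p d<1$ and $\p i<1$, every stationary ergodic input of positive information rate keeps an observer of the input and output synchronized. For non-degenerate finite-state inputs, synchronization is recovered exponentially fast. This gives the exponential convergence of the bounds of \cite{isw11} and the smoothness of the rates. Our constants depend on the input, so the results do not give smoothness or fast computation of the capacity, which is a supremum over inputs. Nor do they decide whether the rate is analytic across the curves \eqref{eq_curve}, where the weights of the alignments themselves vary.

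\end{document}
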